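# A Short Proof That Rational Learning Leads to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

Consider a discounted repeated game with finitely many players, finite action sets, and perfect monitoring. Suppose that each player best responds to a belief under which his opponents act independently, and that true play is absolutely continuous with respect to each belief. Kalai and Lehrer proved that, almost surely, continuation play is eventually ε-close to the play of an ε-Nash equilibrium over the entire infinite future. We give a short, self-contained proof of this theorem. Learning follows from a telescoping sum and the first Borel–Cantelli lemma, and the equilibrium is given by an explicit trigger rule. No martingale theorem or compactness argument is used.

KEYWORDS: Repeated games, rational learning, approximate equilibrium, merging of opinions, trigger strategies.

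## 1. INTRODUCTION

THE THEOREM OF KALAI AND LEHRER (1993a, Theorem 2) explains how equilibrium can arise among players who know nothing of one another's payoffs. Each player in a discounted repeated game optimizes against his own conjecture about the others. If no conjecture rules out an event of positive true probability, then play eventually resembles that of an approximate Nash equilibrium.

The original proof occupies two papers. The first uses the Radon–Nikodym theorem and martingale convergence to establish a version of the merging theorem of Blackwell and Dubins (1962). It concludes that the players approach a *subjective* equilibrium, in which beliefs are accurate along the play path. The companion paper, Kalai and Lehrer (1993b), passes from subjective to Nash equilibrium. It treats exactly accurate beliefs first, and reaches approximately accurate ones through a limit argument in finitely repeated games.

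Later work has mainly varied or examined the hypotheses; see Sandroni (1998), Norman (2022), Wyeth et al. (2025), and Kang (2026). We know of no earlier proof that dispenses with both the Blackwell–Dubins theorem and the limit argument. The proof given here does so, while keeping the original hypotheses and the original infinite-horizon notion of closeness. It has two steps.

1. *Forecasts over a fixed horizon become accurate.* Give each history the smaller of its true and believed probabilities. A telescoping sum shows that the histories with inaccurate forecasts have finite total weight, and the Borel–Cantelli lemma finishes the argument.

2. *Accurate forecasts yield an explicit equilibrium.* The players follow their actual strategies. If someone takes a very unlikely action within the horizon, everybody switches to the strategies conjectured by the first player to do so. Whatever a player then does, he faces nearly the opponents he had imagined, and against those he was already optimizing.

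Both steps have antecedents. The square-root (Hellinger) comparison of measures goes back to Kakutani (1948) and Kabanov, Liptser, and Shiryaev (1977), and Solomonoff (1978) bounded total forecast error by a telescoping sum. Closest to our first step is the work of Vovk (1987, 2007), who shows that persistent disagreement discredits at least one of two forecasters. The conclusion of that step is well known, and our argument is a counting form of his idea.

Answering a deviator with his own conjecture is Kalai and Lehrer's device for exactly accurate beliefs (1993a, Section 4; see also Fudenberg and Levine (1993)). The use of discounting to truncate the game is also theirs. What we add is a switch set off by actions of *small* probability rather than zero probability, together with a direct estimate showing that this works.

Section 2 motivates the construction. Sections 3 and 4 give the model and the statements. The two steps are proved in Sections 5 and 6, and Section 7 contains remarks.

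## 2. AN EXAMPLE AND ELABORATION

**Example 2.1: An Overlooked Reward.** In each period player 1 either asks or stays silent, while player 2 pays him 0 or 1. His payoff is the payment, discounted by $\lambda_1$, and hers is always zero. He asks in period 1 with a small probability $p>0$ and is silent afterwards. She pays 1 from period 2 on if he asked in period 1, and otherwise pays 0. Her beliefs are correct, but he believes that she never pays.

Both players are best responding to their beliefs, and neither misjudges the probability of any event by more than $p$. Yet in *every* strategy vector that generates this distribution of play, player 1 gains $(1-p)\lambda_1$ by asking for certain in period 1. No repair confined to histories of probability zero can remove this gain.

Suppose instead that we treat asking as a deviation, after which player 2 behaves as player 1 expected. We obtain an equilibrium, and play has changed only on an event of probability $p$.

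With more players, two of them may hold conflicting beliefs about a third, who cannot conform to both. This is why the *first* unlikely action decides whose beliefs are followed. A lone deviator is seldom preceded or accompanied by an unlikely action of someone else.

## 3. THE MODEL AND ASSUMPTIONS

### 3.1. *Histories, Strategies, and Paths*

Player $i\in\{1,\dots,n\}$ has a finite action set $\Sigma_i$. Put $\Sigma=\prod_i\Sigma_i$ and $m=\sum_i|\Sigma_i|$. The histories of length $t$ form the set $H_t=\Sigma^t$. We write $|h|$ for the length of $h$, $hw$ for a concatenation, and $z(t)$ for the first $t$ entries of a history or path $z=(z^1,z^2,\dots)$.

A *strategy* $f_i$ assigns to each history $h$ a distribution $f_i(h)$ on $\Sigma_i$. A strategy vector $f$ induces a probability measure $\mu_f$ on $\Sigma^\infty$, endowed with the product σ-algebra. Identifying a history with the set of paths that begin with it, we have

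$$\mu_f(h)=\prod_{j=1}^n\ \prod_{s=0}^{|h|-1} f_j(h(s))(h_j^{s+1}). \tag{1}$$

We call the inner product over $s$ the *factor of player $j$*.

The *continuation* of $f$ after $h$ is defined by $f_h(w)=f(hw)$. For a measure $\mu$ with $\mu(h)>0$, let $\mu(w\mid h)=\mu(hw)/\mu(h)$. By (1), $\mu_f(w\mid h)=\mu_{f_h}(w)$.

### 3.2. *Payoffs and Beliefs*

Player $i$ has a stage payoff $u_i:\Sigma\to\mathbb R$ and a discount factor $\lambda_i\in(0,1)$. His payoff in the repeated game is

$$U_i(f)=\int(1-\lambda_i)\sum_{t\ge1}\lambda_i^{t-1}u_i(z^t)\,d\mu_f(z).$$

A vector $f$ is an *ε-equilibrium* if $U_i(\sigma_i,f_{-i})\le U_i(f)+\varepsilon$ for every player $i$ and strategy $\sigma_i$.

The *beliefs* of player $i$ are a strategy vector $f^i$ with $f^i_i=f_i$. We write $\mu\ll\nu$, and call $\mu$ *absolutely continuous* with respect to $\nu$, if every $\nu$-null event is $\mu$-null.

We take $0\le u_i\le1$ and $0<\varepsilon<1$ throughout. This loses nothing in the main theorem: its conclusion weakens as $\varepsilon$ grows, and payoffs in an interval of length $K\ge1$ are handled by rescaling and using $\varepsilon/K$.

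## 4. STATEMENT OF THE MAIN RESULTS

The following two notions of closeness are those of Kalai and Lehrer (1993a).

**DEFINITION 1:** The vector $f$ *plays ε-like* $g$ if some event $Q$ has probability greater than $1-\varepsilon$ under both $\mu_f$ and $\mu_g$, and

$$(1-\varepsilon)\mu_g(A)\le\mu_f(A)\le(1+\varepsilon)\mu_g(A)\quad\text{for every event }A\subseteq Q.$$

**DEFINITION 2:** The vector $f$ *plays $(\eta,l)$-like* $g$ if $|\mu_f(w)-\mu_g(w)|\le\eta$ whenever $|w|\le l$.

The main theorem concerns the first notion, but we need learning only in the second, weaker sense.

**THEOREM 1:** *Suppose $\mu_f\ll\mu_{f^i}$. Let $\eta>0$ and let $l$ be a positive integer. For $\mu_f$-almost every $z$ and all sufficiently large $t$, $f_{z(t)}$ plays $(\eta,l)$-like $f^i_{z(t)}$.*

Given $\varepsilon$, choose a positive integer $l$ and numbers $\delta,\eta$ so that

$$\max_i\lambda_i^l\le\frac{\varepsilon}{6},\qquad \delta=\frac{\varepsilon}{6(lm+1)},\qquad \eta=\delta^{nl+1}. \tag{2}$$

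**PROPOSITION 1:** *Let $l$ and $\eta$ be as in (2). Let $g,g^1,\dots,g^n$ be strategy vectors such that, for every $i$,*

(i) *$g^i_i=g_i$, and $g_i$ is a best response to $g^i_{-i}$;*

(ii) *$g$ plays $(\eta,l)$-like $g^i$.*

*Then $g$ plays ε-like some ε-equilibrium $\bar g$.*

These two statements give the theorem of Kalai and Lehrer.

**THEOREM 2:** *Let $f$ be the vector of strategies played, and let $f^1,\dots,f^n$ be the beliefs. Assume that, for every $i$,*

(i) *$f_i$ is a best response to $f^i_{-i}$;*

(ii) *$\mu_f\ll\mu_{f^i}$.*

*Then for every $\varepsilon>0$ and $\mu_f$-almost every $z$ there is a time $T$ with the following property: for each $t\ge T$, $f_{z(t)}$ plays ε-like some ε-equilibrium of the repeated game.*

**PROOF:** Almost surely, every prefix $h$ of $z$ has $\mu_f(h)>0$, and hence $\mu_{f^i}(h)>0$. At such an $h$, the continuation $(f_i)_h$ is a best response to $(f^i_{-i})_h$. Indeed, a continuation that gained $c>0$ would, if adopted after $h$, gain $\lambda_i^{|h|}\mu_{f^i}(h)c>0$ against $f^i_{-i}$, contrary to (i).

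By Theorem 1, the vectors $g=f_{z(t)}$ and $g^i=f^i_{z(t)}$ therefore satisfy both hypotheses of Proposition 1 for all large $t$. *Q.E.D.*

## 5. BAYESIAN LEARNING

We use the first Borel–Cantelli lemma: if countably many events have summable probabilities, then almost surely only finitely many of them occur.

**PROOF OF THEOREM 1:** Write $\mu=\mu_f$, $\nu=\mu_{f^i}$, and $r(h)=\sqrt{\mu(h)\nu(h)}$. Since $\mu\ll\nu$, all prefixes of $\mu$-almost every path have $r>0$.

Fix $k\in\{1,\dots,l\}$. Call $h$ *bad* if $r(h)>0$ and $|\mu(w\mid h)-\nu(w\mid h)|>\eta$ for some $w\in H_k$. It suffices to show that $\mu$-almost every path has finitely many bad prefixes.

When $r(h)>0$, expanding the squares gives

$$r(h)-\sum_{w\in H_k}r(hw)=\frac{r(h)}2\sum_{w\in H_k}\Big(\sqrt{\mu(w\mid h)}-\sqrt{\nu(w\mid h)}\Big)^2. \tag{3}$$

When $r(h)=0$, the left side vanishes. Thus the left side is always nonnegative. For bad $h$ it is at least $r(h)\eta^2/8$, because $|p-q|\le2|\sqrt p-\sqrt q|$ for $p,q\in[0,1]$.

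Let $R_t=\sum_{h\in H_t}r(h)$, which lies in $[0,1]$ because $r\le(\mu+\nu)/2$. Summed over all $h$ with $|h|\le N$, the left side of (3) telescopes:

$$\sum_{t=0}^N(R_t-R_{t+k})\le R_0+\dots+R_{k-1}\le k.$$

Consequently,

$$\sum_{h\text{ bad}}\min\{\mu(h),\nu(h)\}\le\sum_{h\text{ bad}}r(h)\le\frac{8k}{\eta^2}. \tag{4}$$

By the Borel–Cantelli lemma, $\mu$-almost every path has finitely many bad prefixes with $\mu(h)\le\nu(h)$. By the same lemma, $\nu$-almost every path has finitely many bad prefixes with $\nu(h)<\mu(h)$. Since $\mu\ll\nu$, the latter statement also holds for $\mu$-almost every path. *Q.E.D.*

## 6. CONSTRUCTION OF THE EQUILIBRIUM

**PROOF OF PROPOSITION 1:** Call an action $a_j$ *rare at $h$* if $|h|<l$ and $g_j(h)(a_j)<\delta$. Since $m\delta<1$, every player always has an action that is not rare. A history is *regular* if no rare action is played along it. A player *triggers* if he plays a rare action at a regular history; several players may trigger in the same period. Define

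$$\bar g(h)=\begin{cases}g(h)&\text{if $h$ is regular},\\ g^j(h)&\text{if $j$ is the lowest-numbered player who triggered along $h$.}\end{cases}$$

Triggering can occur only in the first $l$ periods. At a regular history there are at most $m$ rare actions, and $\bar g$ gives each of them probability less than $\delta$. So for any group of players who follow $\bar g$, whatever the others do,

$$\Pr(\text{some member of the group triggers})\le lm\delta. \tag{5}$$

*Step 1: Play is almost unchanged.* Let $Q$ be the event that nobody triggers. The vectors $g$ and $\bar g$ agree at all regular histories, so they give the same probability to every regular history. Hence $\mu_g$ and $\mu_{\bar g}$ agree on all events contained in $Q$. By (5), their common probability of $Q$ is at least $1-lm\delta>1-\varepsilon/6$. Thus $g$ plays ε-like $\bar g$.

The vector $(g_i,\bar g_{-i})$ also agrees with $\bar g$ at regular histories, so it induces the same measure on $Q$. Therefore

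$$U_i(g_i,\bar g_{-i})\le U_i(\bar g)+\varepsilon/6. \tag{6}$$

*Step 2: Each player faces almost what he expects.* We claim that, for every player $i$ and every strategy $\sigma_i$,

$$|U_i(\sigma_i,\bar g_{-i})-U_i(\sigma_i,g^i_{-i})|\le\varepsilon/3. \tag{7}$$

For a history $w$, let $x(w)$ and $y(w)$ be the products of the factors of $i$'s opponents in (1), under $\bar g$ and $g^i$ respectively. We first show that

$$y(w)\ge(1-\delta)x(w)\quad\text{if $|w|\le l$ and no opponent of $i$ triggers along $w$.} \tag{8}$$

If $w$ is regular, then $\mu_{\bar g}(w)=\mu_g(w)\ge\delta^{nl}$, so hypothesis (ii) gives

$$\mu_{g^i}(w)\ge\mu_g(w)-\delta^{nl+1}\ge(1-\delta)\mu_{\bar g}(w).$$

Player $i$ has the same positive factor at both ends, because $g^i_i=g_i$. Cancelling it gives (8).

Otherwise $w=hah'$, where $h$ is regular and $a_i$ is the only component of $a$ that is rare at $h$. Replacing $a_i$ by an action that is not rare makes $ha$ regular. Since moves are simultaneous, the replacement changes neither $x(ha)$ nor $y(ha)$. Hence (8) holds for $ha$. From $ha$ on, $\bar g$ coincides with $g^i$, so $x$ and $y$ are multiplied by the same numbers. This proves (8).

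Now let $P$ and $P'$ be the distributions on $H_l$ induced by $(\sigma_i,\bar g_{-i})$ and $(\sigma_i,g^i_{-i})$. Multiplying (8) by the factor of $\sigma_i$ shows that $P(w)-P'(w)\le\delta P(w)$ unless an opponent triggers along $w$. With (5), this yields

$$\sum_{w\in H_l}\big(P(w)-P'(w)\big)^+\le\delta+lm\delta=\varepsilon/6.$$

The negative parts have the same sum, as $P$ and $P'$ both have total mass one. The discounted payoff from the first $l$ periods lies in $[0,1]$, so its two expectations differ by at most $\varepsilon/6$. The remaining payoff lies in $[0,\lambda_i^l]\subseteq[0,\varepsilon/6]$. This proves (7).

*Step 3: No deviation gains more than ε.* Apply in turn (7), hypothesis (i), (7) again, and (6):

$$\begin{aligned}U_i(\sigma_i,\bar g_{-i})&\le U_i(\sigma_i,g^i_{-i})+\varepsilon/3\\&\le U_i(g_i,g^i_{-i})+\varepsilon/3\\&\le U_i(g_i,\bar g_{-i})+2\varepsilon/3\\&\le U_i(\bar g)+\varepsilon.\end{aligned}$$

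Thus $\bar g$ is an ε-equilibrium. *Q.E.D.*

## 7. REMARKS

### 7.1. *Why a Finite Horizon Suffices*

Theorem 2 compares true play with equilibrium play, rather than with beliefs. On $Q$ our equilibrium *is* the true play, forever, so the inequalities of Definition 1 hold with no error at all. Accuracy of beliefs is needed only to check incentives, and for that purpose discounting makes $l$ periods enough.

This is why the infinite-horizon merging of beliefs in Kalai and Lehrer (1993a, Theorem 1) is neither used nor reproved here. The two kinds of merging are compared in Kalai and Lehrer (1994).

### 7.2. *Subjective Equilibrium*

Proposition 1 contains the result that Kalai and Lehrer import from their companion paper, and makes its constant explicit. In a subjective $(\eta/2)$-equilibrium, hypothesis (i) holds and $g$ plays $(\eta/2)$-like each $g^i$. Split any event into its parts inside and outside the set in Definition 1. On each part the true and believed probabilities differ by at most $\eta/2$, so hypothesis (ii) holds as well.

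### 7.3. *The Number of Exceptional Periods*

Suppose that the beliefs in Theorem 2 contain a grain of truth, meaning that $\mu_{f^i}\ge\alpha\mu_f$ for some $\alpha>0$ and all $i$. Then $r(h)\ge\sqrt\alpha\,\mu_f(h)$. Summing (4) over $k\le l$ and over the players shows that the expected number of times $t$ at which $f_{z(t)}$ plays ε-like no ε-equilibrium is at most

$$\frac{4nl(l+1)}{\eta^2\sqrt\alpha}.$$

We have not tried to optimize this bound. Counting inaccurate forecasts is a familiar technique in the study of reputation; see Fudenberg and Levine (1992).

### 7.4. *Exact Equilibrium*

The ε-equilibrium in Theorem 2 cannot in general be replaced by an exact one. Levy (2015) shows that continuation play may remain mutually singular with the play of every Nash equilibrium.
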